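# Read-Once Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Optimal alignment for a spectral clip that writes each strip before reading the next**

## Abstract

Jain's Echelon optimizer replaces Muon's polar factor by a spectral clip. Its fused kernel makes six passes over the momentum, and its $\sqrt2$ norm bound needs a tail estimate that is too small in about 92% of measured updates. We determine what one pass can achieve. A *read-once* rule receives an $m\times n$ matrix in $N$ strips of rows, writes each strip of the update before reading another, and must always produce spectral norm at most one. We compare its expected inner product with the momentum against $\Phi_k$, the best value over updates of spectral norm at most one and squared Frobenius norm at most $k$. An exact Echelon step attains $\Phi_k$ when $k$ is its stable rank.

Suppose the reading order is not randomized, the Frobenius norm of the input is known, and $k\le\min(N,n)$. Then the best guaranteed fraction of $\Phi_k$ is $\pi/(\ln k+O(1))$. With a random order and no knowledge of the input, it is an explicit number between $\frac12$ and $\frac12+\frac1{2N}$, whatever the width and $k$. Both impossibility results allow unlimited memory and arithmetic. With strips of $\ell=O((k+\log(m/\varepsilon))/\varepsilon^2)$ rows, $\ell\le m$, we attain the fraction $\frac12-\varepsilon$ in $O(mn\ell)$ operations and $O(n\ell+N)$ workspace. That rule has Echelon's convergence bound, in expectation, with no hypothesis on a frame or a tail. All results assume exact arithmetic, and we report no experiments.

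## 1 Introduction

Muon [11] moves each weight matrix along the polar factor of its momentum. Echelon [9] lowers the cost by equalizing only the leading singular values and rescaling the others. After that saving, memory traffic sets the running time. The fused Echelon kernel moves 20 bytes per matrix element in six passes. Jain mentions a kernel that would read and write each element once, for 8 bytes, and leaves it unbuilt [9, §6.7].

Several of the six passes estimate the spectral norm of the tail, and the estimate usually falls short. In the reported 1.3B runs it is too small in about 92% of updates. The stability and convergence theorems of [9] therefore do not apply to those runs [9, §3.5].

A single pass seems to make this worse, because most of the update must be written before the spectrum is known. We show that stability can nevertheless be guaranteed on every input, and we find its price in alignment. The price depends on the order in which the matrix is read.

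**Contributions.**

- **Unrandomized order** (Theorem 1). With the Frobenius norm known and $k\le\min(N,n)$, the optimal fraction of $\Phi_k$ lies between $\pi/(\ln k+6)$ and $\pi/\ln(2k+1)$. The hard inputs have rank $k$, so an exact rank-$k$ Echelon step loses nothing on them.
- **Random order** (Theorems 2 and 3). We compute the optimal expected fraction $v_N$ for every number of strips $N$. It tends to $1/2$. For large matrices, knowing the Frobenius norm to any fixed relative accuracy does not improve the fraction of the nuclear norm.
- **Small workspace** (Theorem 4). A sketched rule attains $\frac12-\varepsilon$ in expectation, using $O(mn\ell)$ operations on strips of $\ell$ rows. Its norm bound holds even when the sketch fails.

**Table 1. Guarantees at a glance.** Every rule has $\|O\|_2\le1$ on all inputs. The third and fourth rows are expectations.

| Rule | Reads | Worst-case fraction of $\Phi_k$ |
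|---|---|---|
| Polar factor of each strip, divided by $\sqrt N$ | 1 | at least $1/\sqrt N$ |
| Best unrandomized order, Frobenius norm known, $k\le\min(N,n)$ | 1 | $\pi/(\ln k+O(1))$ |
| Best of all read-once rules | 1 | exactly $v_N\in[\frac12,\frac12+\frac1{2N}]$ |
| Sketched rule, strips of $\ell$ rows | 1 | at least $\frac12-\varepsilon$ |
| Exact clip from a stored Gram matrix | 2 | $1$ |

**Main findings.** In this model, a second read of the momentum is worth a factor that tends to exactly two as the number of strips grows. Without a random order it is worth a factor that grows like $\ln k$.

**Organization.** Section 2 defines the benchmark. Section 3 derives the random-order rule and its sketched form, and Section 4 states the theorems. Sections 5 to 8 cover limitations, related work, open directions and the conclusion. Appendix A completes the proofs.

## 2 Background: what Echelon computes and what it guarantees

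### 2.1 The clip as a maximizer

Write $M=\sum_i\sigma_iu_iv_i^\top\in\mathbb R^{m\times n}$, $s=\min(m,n)$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Define

$$\mathcal B_k=\{O:\ \|O\|_2\le1,\ \|O\|_F^2\le k\},\qquad \Phi_k(M)=\max_{O\in\mathcal B_k}\langle M,O\rangle. \tag{1}$$

If $M$ has rank at most $k$, then $\Phi_k(M)=\|M\|_*$. For $k\le s$, scaling the polar factor shows that

$$\Phi_k(M)\ge\sqrt{k/s}\,\|M\|_*. \tag{2}$$

The spectral clip at $\tau>0$ is $O=\sum_i\min(1,\sigma_i/\tau)u_iv_i^\top$. It attains (1) for $k=\|O\|_F^2$. Indeed, splitting $M=\tau O+(M-\tau O)$ gives

$$\langle M,O'\rangle\le\tau k+\sum_i(\sigma_i-\tau)_+\qquad(O'\in\mathcal B_k),$$

with equality at $O'=O$.

With an exact frame and an exact tail scale, rank-$r$ Echelon is the clip at $\sigma_{r+1}$. It therefore attains $\Phi_k$ with $k$ equal to the stable rank of its update. Divided by the width, this is the flatness measured in [9, §7]. From now on $k$ is an integer with $1\le k\le s$.

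### 2.2 The certificate

The rate theorem of [9] applies to updates with $\langle M,O\rangle\ge\alpha\|M\|_*$ and $\|O\|_2\le\beta$. We normalize to $\beta=1$.

Even exact Echelon has $\alpha\le2\sqrt{(r+1)/s}$ in the worst case. To see this, take $r+1$ singular values equal to one and all others equal to $\sqrt{(r+1)/s}$. The clip then returns $M$ itself. Its inner product with $M$ is at most $2(r+1)$, whereas $\|M\|_*\ge\sqrt{s(r+1)}$.

## 3 The shuffled rule

**Notation.** The rows of $M$ are partitioned into $N$ nonempty strips. Column strips are handled by transposing. At step $j$ the rule reads a strip $M_j$ and writes the corresponding strip $O_j$. The set of the first $j$ strips read is $A_j$, and $M_A$ is the submatrix formed by a set $A$ of strips. In this section the order is uniformly random.

### 3.1 Proposals and a matrix budget

Assign to each set $A$ a *proposal* $P^A$, with the shape of $M_A$ and $\|P^A\|_2\le1$. The proposal must not depend on the order in which $A$ was read. The main example is a maximizer of (1) for $M_A$.

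Let $P_j$ be the strip of $P^{A_j}$ that corresponds to $M_j$, and put $G_j=(P^{A_j})^\top P^{A_j}$. The strips $P_j$ come from different proposals, so stacking them need not give norm at most one. We pass them through a matrix $K_j$ that records the remaining budget.

Fix numbers $d_j\in[0,1]$ and set $c_j=\sqrt{d_j(2-d_j)}$. Starting from $K_0=I$, define

$$R_j=P_j^\top P_j+\frac{I-G_j}{j},\qquad O_j=c_jP_jK_{j-1},\qquad K_j=(I-d_jR_j)K_{j-1}. \tag{3}$$

The term $(I-G_j)/j$ discards budget in directions that the proposal does not use. This makes the expected consumption the same in every direction.

### 3.2 Stability under any proposals: a bound of 1

Since $P_j^\top P_j\preceq G_j\preceq I$, we have

$$P_j^\top P_j\preceq R_j\preceq I. \tag{4}$$

Hence $(I-d_jR_j)^2\preceq I-c_j^2R_j\preceq I-c_j^2P_j^\top P_j$, which gives

$$O_j^\top O_j+K_j^\top K_j\preceq K_{j-1}^\top K_{j-1}. \tag{5}$$

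Summing over $j$ yields $O^\top O\preceq I$. The argument uses only (4), so it holds for every order and however poor the proposals are.

### 3.3 The alignment given up

Reveal the order backwards. Let $\mathcal F_j$ record which strips are read at steps $j+1,\dots,N$. This determines $A_j$, and given $\mathcal F_j$ the strip read at step $j$ is uniform in $A_j$. Thus

$$\mathbb E[P_j^\top P_j\mid\mathcal F_j]=G_j/j,\qquad \mathbb E[R_j\mid\mathcal F_j]=I/j.$$

The matrices $M_j$, $P_j$ and $R_j$ are determined by $\mathcal F_{j-1}\supseteq\mathcal F_j$. Conditioning first on $\mathcal F_{j-1}$ and using induction, we obtain

$$\mathbb E[K_j\mid\mathcal F_j]=q_jI,\qquad q_j=\prod_{i\le j}\Big(1-\frac{d_i}{i}\Big).$$

So although the factors of $K_j$ do not commute, its conditional mean is a scalar. Conditioning $O_j$ on $\mathcal F_{j-1}$ now gives the exact identity

$$\mathbb E\langle M,O\rangle=\sum_{j=1}^N\frac{c_jq_{j-1}}{j}\ \mathbb E\langle M_{A_j},P^{A_j}\rangle. \tag{6}$$

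Restricting a maximizer for $M$ to the random set $A_j$ shows that

$$\mathbb E\,\Phi_k(M_{A_j})\ge\frac jN\,\Phi_k(M). \tag{7}$$

With maximizers as proposals, the rule therefore earns at least the fraction $\frac1N\sum_jc_jq_{j-1}$ of $\Phi_k(M)$. Appendix A.2 shows that this fraction is at least $1/2$ for the schedule

$$t_j=\frac jN,\qquad d_j=\frac{2t_j^2}{1+t_j^2},\qquad c_j=\frac{2t_j}{1+t_j^2}. \tag{8}$$

### 3.4 Reference algorithm in small workspace

As written, (3) needs $n\times n$ matrices for both the proposals and the budget. We compute the proposals from a linear sketch $Y$ with $\ell$ rows, which does not depend on the reading order. We store the budget as $K=\gamma I+W$ with $W$ of rank at most $\ell$.

If $Y$ has rank at most $k$, put $\tau=0$. Otherwise let $\tau>0$ solve $\sum_i\min(1,\sigma_i(Y)^2/\tau^2)=k$. Define

$$H=\max\{(Y^\top Y)^{1/2},\tau\},\qquad J=H^+,\qquad \widehat G=JY^\top YJ, \tag{9}$$

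where the maximum acts on eigenvalues and $H^+$ is the pseudoinverse. Then $0\preceq\widehat G\preceq I$ and $\operatorname{tr}\widehat G\le k$.

**Algorithm 1. The sketched read-once clip.** The parameters are $k,\ell,\varepsilon$ and the schedule (8). Start with $Y=0$, $\gamma=1$, $W=0$, and draw a uniformly random order. For $j=1,\dots,N$:

1. *Sketch.* Read $M_j$ and add $\Gamma_jM_j$ to $Y$, where $\Gamma_j$ has fresh independent $\mathcal N(0,1/\ell)$ entries. Compute (9).
2. *Propose.* Set $Q=M_jJ$, $E=Q^\top Q+(I-\widehat G)/j$ and $\rho=\max(1+\varepsilon,\|E\|_2)$. Put $P_j=Q/\sqrt\rho$ and $R_j=E/\rho$.
3. *Write.* Output $O_j=c_jP_jK/(1+\varepsilon)$, where $K=\gamma I+W$.
4. *Spend.* Let $g=1-d_j/(j\rho)$. Replace $W$ by $gW+d_j\big(\widehat G/(j\rho)-P_j^\top P_j\big)K$ and $\gamma$ by $g\gamma$. This replaces $K$ by $(I-d_jR_j)K$.
5. *Compress.* Let $\delta_j=\sigma_{\ell+1}(W)$. Replace each singular value $\sigma$ of $W$ by $(\sigma-\delta_j)_+$.
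6. *Check.* If $\delta_1+\dots+\delta_j>\varepsilon$, halt and write zeros for all remaining strips.

## 4 Theory: the optimal alignment of one pass

### 4.1 Setting and definitions

A **read-once rule** repeats the following $N$ times: it selects an unread strip, reads it, and irrevocably writes the corresponding strip of $O$. Its choices may depend on everything it has read and on private random coins. Its memory and arithmetic are unrestricted.

The rule is **stable** if $\|O\|_2\le1$ for every input and every outcome of the coins. It is **unshuffled** if its selection of strips does not depend on the coins. Every deterministic rule is unshuffled, including one that selects strips adaptively.

Expectations are over the coins, with the input fixed. State saved from earlier training steps, such as a warm frame, counts as part of the rule.

### 4.2 Main theorems

**Theorem 1 (Unshuffled rules).**

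*(a) Let $0<F_0\le F_1$. For any prescribed reading order there is a stable deterministic read-once rule such that, whenever $F_0\le\|M\|_F\le F_1$,*

$$\langle M,O\rangle\ge\frac{\pi}{\ln(kF_1/F_0)+6}\ \Phi_k(M).$$

*(b) Let $k\le\min(N,n)$. Every stable unshuffled read-once rule has an input of rank $k$, with $\|M\|_F=1$, on which*

$$\mathbb E\langle M,O\rangle\le\frac{\pi}{\ln(2k+1)}\ \Phi_k(M).$$

*The singular values of this input depend only on $k$, so the rule may be told all of them.*

For the next two theorems define $v_N=V_0$ by

$$V_N=0,\qquad V_{j-1}=\Big(1-\frac1j\Big)V_j+\frac1j\sqrt{V_j^2+(j/N)^2}. \tag{10}$$

For example, $v_1=1$, $v_2=1/\sqrt2$ and $v_3\approx0.634$.

**Theorem 2 (Shuffled rule).** *There is a stable read-once rule with $\mathbb E\langle M,O\rangle\ge v_N\Phi_k(M)$ for every $M$. Moreover,*

$$\frac12\le v_N\le\frac12+\frac1{2N}.$$

**Theorem 3 (Optimality).** *Let $N\ge1$ and $\varepsilon>0$.*

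*(a) For any shape and any partition into $N$ strips, every stable read-once rule has a rank-one input with $\mathbb E\langle M,O\rangle\le(v_N+\varepsilon)\Phi_k(M)$.*

*(b) Let the strips be $n\times n$, with $n$ large enough in terms of $N$ and $\varepsilon$. There is $F>0$ such that every stable read-once rule has an input with*

$$F\le\|M\|_F\le(1+\varepsilon)F\qquad\text{and}\qquad\mathbb E\langle M,O\rangle\le(v_N+\varepsilon)\|M\|_*.$$

**Theorem 4 (Small workspace).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$, and let $\ell$ be an integer with*

$$C\,\frac{k+\ln(m/\varepsilon)}{\varepsilon^2}\le\ell\le m.$$

*Cut the rows into $N=\lceil m/\ell\rceil$ strips of at most $\ell$ rows. Then Algorithm 1 is stable and satisfies, for every $M$,*

$$\mathbb E\langle M,O\rangle\ge\Big(\frac12-C\varepsilon\Big)\Phi_k(M).$$

*It uses $O(mn\ell)$ operations and stores $O(n\ell+N)$ numbers. Here singular value decompositions are charged their classical cost, and a random draw costs one operation.*

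### 4.3 Convergence

**Corollary 5 (Rate without tail hypotheses).** *Let $f\ge f_{\rm low}$ satisfy $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|_2$. Let the gradient estimates satisfy $\|\hat g_t-\nabla f(x_t)\|_*\le\zeta$. For $0\le\mu<1$ and $\eta>0$, put*

$$m_0=\hat g_0,\qquad m_{t+1}=\mu m_t+(1-\mu)\hat g_{t+1},\qquad x_{t+1}=x_t-\eta O^{(t)}.$$

*Here $O^{(t)}$ is the output of Algorithm 1 on $m_t$, run with fresh coins under the conditions of Theorem 4, and $C\varepsilon<1/2$. Then, with $\alpha=(\frac12-C\varepsilon)\sqrt{k/s}$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\le\frac{f(x_0)-f_{\rm low}}{\alpha\eta T}+\frac{L\eta}{2\alpha}+\frac{1+\alpha}{\alpha}\Big(\frac{\mu L\eta}{1-\mu}+\zeta\Big).$$

This is the bound of [9, Theorem 1] in expectation, with $\beta=1$. For $k=r+1$ and small $\varepsilon$, Section 2.2 shows that $\alpha$ is at least a constant times the worst-case value for exact rank-$r$ Echelon.

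## 5 Limitations

- **Scope of the impossibility results.** They concern whole strips, written immediately and scored against the current momentum. They do not cover rules that hold strips back, rescale the output afterwards, or apply the previous step's momentum. Nor do they cover inputs promised to be close to the previous momentum. They bound the certificate of one step and are not lower bounds on training time.
- **The parameter $k$ differs from Echelon's rank.** The flatness figures in [9, §7] correspond to $k\approx31$ at rank 16 and $k\approx72$ at rank 64. A flat tail can make $k$ much larger than the rank. Matching Echelon on such an input then takes correspondingly more work.
- **Constants.** The bound in Theorem 1(b) falls below $1/2$ only from $k=268$. We have not optimized $C$.
- **No kernel or training run.** One fp32 read and one write cost 8 bytes per element only if the workspace stays in fast memory. We make no claim about wall-clock time or rounding error. The proofs have not been machine-checked.

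## 6 Related work

**Clipped and blockwise updates.** The one-pass question comes from Jain [9]. The view of spectral clipping as a constrained maximization is known; see Jiang, Semenov and Stich [10]. Tiled and blockwise orthogonalization [18, 19] can run in one pass. Taking the polar factor of each of $N$ strips gives norm at most $\sqrt N$ [18], which yields the first row of Table 1.

**Fixed order.** The rule in Theorem 1(a) is a relative of full-matrix AdaGrad [6] run along the rows. The closest result we know is due to Xie, Wang, Wu and Li [20], who bound the sum of AdaGrad's preconditioned outer products by a product of two logarithms. For known Frobenius norm, their bound implies a fraction of order $1/\log n$ of the nuclear norm. Eghbali, Saunderson and Fazel [7] use mixtures of resolvents for online allocation under a scalar budget.

Our hard input rests on the logarithmic norm of triangular truncation [14], whose constant $1/\pi$ appears in [1]. Junge and Xu [12] use triangular truncation for related lower bounds on noncommutative martingales.

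**Random order.** Solving the offline problem on each prefix and revealing the order backwards is the method of Kesselheim, Radke, Tönnis and Vöcking [13]. Ezra et al. [8] control the availability of resources exactly in secretary matching. Bérczi et al. [2] obtain $1/e$ for linear matroids through an invariant on subspaces. Those algorithms select elements, whereas ours writes arbitrary rows under a norm constraint. The Ramsey reduction to order-based strategies follows [5, 16].

**Numerical building blocks.** The sketch analysis uses Cohen, Nelson and Woodruff [4] and the idea of projection-cost preservation [3]. The compression step is the shrinkage of Frequent Directions [15], in the asymmetric form of [17]. The telescoping in (5) is the standard one for sequential quantum measurements.

**What is new here.** To our knowledge, the new results are the sharp bound for all unshuffled rules, the identity (6) with the exact value $v_N$, and a rule that approaches one half in small workspace while remaining stable on every run.

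## 7 Directions for future work

- **Holding strips back.** Find the optimal constant when a few strips may be written late.
- **Slow drift.** Find the optimal fraction as a function of the error in the previous step's Gram matrix.
- **A kernel.** Algorithm 1 is sequential across strips. Stacks of equally shaped expert matrices would supply parallel work.

## 8 Conclusion

A stable update can be written strip by strip during a single read of the momentum, with no estimate of the tail's spectral norm. For $k\le\min(N,n)$ and known Frobenius norm, an unshuffled rule can guarantee $\pi/(\ln k+O(1))$ of the clip's value and no more. Shuffling raises the optimal expected fraction to $v_N$, which tends to one half. A sketch and a low-rank budget come within any fixed $\varepsilon$ of one half.

## A Proofs

### A.1 Theorem 1

**Part (a): a rule for one scale.** Let $S_j=\sum_{i\le j}M_i^\top M_i$. For $a>0$ define

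$$X_j(\theta)=(a^2I+S_{j-1}+\theta M_j^\top M_j)^{-1},\qquad O_j^a=a\int_0^1M_jX_j(\theta)\,d\theta.$$

This is a read-once rule. Since $X_j'=-X_jM_j^\top M_jX_j$, Jensen's inequality gives, for every vector $x$,

$$\|O_j^ax\|^2\le a^2\int_0^1\|M_jX_j(\theta)x\|^2d\theta=a^2x^\top\big(X_j(0)-X_j(1)\big)x.$$

The sum over $j$ telescopes to at most $\|x\|^2$, so the rule is stable. Also, $\operatorname{tr}(M_j^\top M_jX_j)$ is the derivative of $\ln\det X_j^{-1}$. A second telescoping sum gives

$$\langle M,O^a\rangle=\sum_i\psi_a(\sigma_i),\qquad\psi_a(\sigma)=a\ln(1+\sigma^2/a^2).$$

**Mixing the scales.** Put $a_0=F_0/k$. Let $\nu$ be the measure with density $1/a$ on $[a_0,F_1]$ and with atoms of masses $1,3,2$ at $a_0,F_0,F_1$ respectively. Its total mass is $|\nu|=\ln(kF_1/F_0)+6$. The rule $O=|\nu|^{-1}\int O^a\,d\nu(a)$ is stable by convexity.

An antiderivative of $\psi_a(\sigma)/a$ in $a$ is $\psi_a(\sigma)+2\sigma\arctan(a/\sigma)$. The integral over $(F_1,\infty)$ is at most $\sigma^2/F_1$, by $\ln(1+x)\le x$. Hence, for $\sigma>0$,

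$$\psi_{a_0}(\sigma)+\int_{a_0}^{F_1}\psi_a(\sigma)\frac{da}a\ge2\sigma\arctan\frac\sigma{a_0}-\frac{\sigma^2}{F_1}.$$

For $o\in(0,1]$, concavity of $\arctan$ and the bound $\arctan x\ge\pi/2-1/x$ give

$$2\sigma\arctan\frac\sigma{a_0}\ge2\sigma o\arctan\frac\sigma{oa_0}\ge\pi\sigma o-2a_0o^2.$$

The outer inequality also holds if $o=0$ or $\sigma=0$. Take $o_i$ to be the singular values of a maximizer in (1). Then $\sum_io_i^2\le k$, and $\sum_i\sigma_io_i\ge\Phi_k(M)$ by von Neumann's trace inequality. So the density and the first atom contribute at least

$$\pi\Phi_k(M)-2F_0-\|M\|_F^2/F_1.$$

The other two atoms cover the two losses. Since $\|M\|_F\ge F_0$,

$$3\sum_i\psi_{F_0}(\sigma_i)\ge3F_0\ln\big(1+\|M\|_F^2/F_0^2\big)\ge3F_0\ln2\ge2F_0.$$

Since $\sigma_i\le F_1$ and $\ln(1+x)\ge x/2$ on $[0,1]$, we also have $2\sum_i\psi_{F_1}(\sigma_i)\ge\|M\|_F^2/F_1$. Therefore $|\nu|\langle M,O\rangle\ge\pi\Phi_k(M)$.

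**Part (b).** Let $\Delta$ be the $k\times k$ lower triangular matrix of ones, and put $h=1/\|\Delta\|_F$. Draw independent uniform signs $\xi_1,\dots,\xi_k$. For $j\le k$, let the $j$th strip requested have first row

$$h\,(\xi_1,\dots,\xi_j,0,\dots,0).$$

All other rows of the input are zero. The rule is unshuffled, so this defines one input $M_\xi$ for each sign vector, independently of the coins. Its nonzero singular values are those of $h\Delta$.

Let $Z$ be the $k\times k$ matrix whose $j$th row holds the first $k$ entries of the first row of $O_j$. Stability gives $\|Z\|_2\le1$. Row $j$ of $Z$ is independent of $\xi_{j+1},\dots,\xi_k$. Thus $\bar Z=\mathbb E[Z\operatorname{diag}(\xi)]$ is lower triangular and has norm at most one. Averaging over signs and coins,

$$\mathbb E\langle M_\xi,O\rangle=h\langle\Delta,\bar Z\rangle=h\,\mathbf 1^\top\bar Z\mathbf 1\le hk.$$

The matrix $(\Delta\Delta^\top)^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. For $\theta_i=(2i-1)\pi/(2k+1)$, the vector $(\sin j\theta_i)_j$ is an eigenvector with eigenvalue $4\sin^2(\theta_i/2)\le\theta_i^2$. It follows that

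$$\|\Delta\|_*\ge\frac{2k+1}\pi\sum_{i=1}^k\frac1{2i-1}\ge\frac k\pi\ln(2k+1).$$

Since $\Phi_k(M_\xi)=h\|\Delta\|_*$ for every $\xi$, some sign vector gives the claimed input. ∎

### A.2 Theorem 2

Use maximizers of (1) as proposals in (3). The rule is stable by (5). By (6) and (7) it earns the fraction $U_0=\frac1N\sum_jc_jq_{j-1}$, where $U_N=0$ and

$$U_{j-1}=\frac{c_j}N+\Big(1-\frac{d_j}j\Big)U_j=\Big(1-\frac1j\Big)U_j+\frac{c_jt_j+(1-d_j)U_j}{j}. \tag{11}$$

The pair $(c_j,1-d_j)$ can be any nonnegative unit vector. Choosing it parallel to $(t_j,V_j)$ turns (11) into (10), so that $U_0=v_N$.

Write (10) as $V_{j-1}=\varphi_j(V_j)$, and put $w_j=(1-t_j^2)/2$. Since $\sqrt{w_j^2+t_j^2}=(1+t_j^2)/2$,

$$\varphi_j(w_j)=w_j+\frac j{N^2}=w_{j-1}+\frac1{2N^2}.$$

Each $\varphi_j$ is increasing and 1-Lipschitz on $[0,\infty)$. Backward induction from $V_N=w_N=0$ gives

$$0\le V_j-w_j\le\frac{N-j}{2N^2}.$$

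At $j=0$ these are the stated bounds on $v_N$.

The schedule (8) takes $(c_j,1-d_j)$ parallel to $(t_j,w_j)$. For it, $U_j\ge w_j$ implies $U_{j-1}\ge\varphi_j(w_j)\ge w_{j-1}$. So (8) also gives $U_0\ge1/2$. ∎

### A.3 Theorem 3

Let $X$ be a finite set of positive numbers. A *strategy* assigns a real number $o_j=o(x_1,\dots,x_j)$ to each sequence of $j\le N$ distinct elements of $X$. It must satisfy $\sum_{j\le N}o_j^2\le1$ along every full sequence. Its payoff on an $N$-element subset $E\subseteq X$ is

$$p(o,E)=\mathbb E\sum_j\frac{x_jo_j}{\|x\|},$$

where $x$ is a uniformly random ordering of $E$.

**Lemma 6.** *For every $\varepsilon>0$ there is a finite $X$ such that every strategy has a subset $E$ with $p(o,E)\le v_N+\varepsilon$.*

*Proof.* Assume $\varepsilon<1$ and put $\theta=\varepsilon/(N+1)$. Let $X$ consist of sufficiently many distinct powers of $\theta$. Round each $o_j$ toward zero to a multiple $\tilde o_j$ of $\theta$. This preserves the constraint.

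For each $j\le N$, colour each $j$-element subset of $X$ by the list of values of $\tilde o_j$ on its $j!$ orderings. The number of colours depends only on $N$ and $\theta$. By $N$ applications of the finite Ramsey theorem, there is an $N$-element set $E$ on which each $\tilde o_j$ depends only on the relative order of $x_1,\dots,x_j$.

Let $j^*$ be the position of the largest value. Each $x_j/\|x\|$ is within $\theta$ of the indicator of $j=j^*$. Hence

$$p(o,E)\le\mathbb E\,\tilde o_{j^*}+(N+1)\theta.$$

Let $I_j$ indicate that $x_j$ is the largest of the first $j$ values. Given the relative order of the first $j-1$ values, $I_j=1$ with probability $1/j$. Given the relative order of the first $j$ values, $j^*=j$ with probability $t_jI_j$. Thus $\mathbb E\,\tilde o_{j^*}=\mathbb E\sum_jt_jI_j\tilde o_j$.

Put $b_j=(1-\sum_{i\le j}\tilde o_i^2)^{1/2}$. We claim that, given the relative order of the first $j$ values, the expectation of $\sum_{i>j}t_iI_i\tilde o_i$ is at most $b_jV_j$. This is trivial for $j=N$. Suppose it holds for $j$. If $I_j=1$, Cauchy–Schwarz gives

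$$t_j\tilde o_j+b_jV_j\le b_{j-1}\sqrt{t_j^2+V_j^2}.$$

If $I_j=0$, the remaining value is at most $b_{j-1}V_j$. Averaging the two cases and using (10) proves the claim for $j-1$. At $j=0$ it gives $\mathbb E\,\tilde o_{j^*}\le v_N$. ∎

**Part (a).** Place the elements of a set $E$ in the top left entries of the strips by a uniformly random bijection, and set all other entries to zero. Whichever strip the rule selects, the next value is uniform among those remaining. The sequence $x$ that it sees is therefore a uniform ordering of $E$, independent of the coins.

For fixed coins, the run up to step $j$ is a function of $x_1,\dots,x_j$. Let $o(x_1,\dots,x_j)$ be the top left entry of $O_j$, averaged over the coins. By stability and Jensen's inequality, $o$ is a strategy. Since $\Phi_k(M)=\|x\|$, Lemma 6 supplies a set $E$, and then some placement of it, with the required bound.

**Part (b).** Apply Lemma 6 with $\varepsilon/2$. Strategies form a compact convex set, and the payoff is linear in the strategy. By the minimax theorem, some distribution on sets $E$ holds every strategy to average payoff at most $v_N+\varepsilon/2$. Reweight it by $1/\|x\|$ and normalize. This gives an exchangeable random vector $x$ such that every strategy satisfies

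$$\mathbb E\sum_jx_jo_j\le(v_N+\varepsilon/2)\,\mathbb E\|x\|. \tag{12}$$

Draw independent copies $x^1,\dots,x^n$, and let strip $i$ be $\operatorname{diag}(x_i^1,\dots,x_i^n)$. The columns of $M$ are orthogonal, so $\|M\|_*=\sum_c\|x^c\|$. The strips are exchangeable. As in part (a), the sequence of strips read therefore has the same law under any selection rule and is independent of the coins.

For each column $c$, average the $(c,c)$ entries of the outputs over the coins and the other columns. The result is a strategy for $x^c$. Summing (12) over $c$ gives

$$\mathbb E\langle M,O\rangle\le(v_N+\varepsilon/2)\,\mathbb E\|M\|_*. \tag{13}$$

Put $F=\big(n\,\mathbb E\|x\|^2/(1+\varepsilon)\big)^{1/2}$. By the law of large numbers, $\|M\|_F\in[F,(1+\varepsilon)F]$ with probability $1-o(1)$ as $n\to\infty$. Also $|\langle M,O\rangle|\le\|M\|_*$, and $\|M\|_*/n$ lies between two positive constants.

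Suppose a rule exceeded the fraction $v_N+\varepsilon$ on every input in this range. Then $\mathbb E\langle M,O\rangle\ge(v_N+\varepsilon-o(1))\,\mathbb E\|M\|_*$, with an error term independent of the rule. This contradicts (13) for large $n$. ∎

### A.4 The sketched proposal

Regard the Gaussian blocks as attached to the strips and drawn in advance, independently of the order. Each set $A$ then has a sketch $Y=\Gamma_AM_A$ and matrices $J,\widehat G$ from (9). Write $S=M_A^\top M_A$ and $G=JSJ$. Call $A$ *good* if

$$\|G-\widehat G\|_2\le\varepsilon,\qquad\operatorname{tr}G\le2k,\qquad\langle M_A,M_AJ\rangle\ge(1-\varepsilon)\Phi_k(M_A). \tag{14}$$

We use the following result [4, Theorem 1 and its subgaussian case]. Let $\theta,\delta\in(0,1/2)$, and let $\Gamma$ have $\ell$ rows of independent $\mathcal N(0,1/\ell)$ entries. Suppose $\ell$ is at least a sufficiently large constant times $(k+\ln(1/\delta))/\theta^2$. Then each fixed $B$ satisfies, with probability at least $1-\delta$,

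$$\|(\Gamma B)^\top\Gamma B-B^\top B\|_2\le\theta\big(\|B\|_2^2+\|B\|_F^2/k\big). \tag{15}$$

**Lemma 7.** *Let $\varepsilon,\delta\in(0,1/2)$, and let $\ell$ be at least a sufficiently large constant times $(k+\ln(1/\delta))/\varepsilon^2$. Then each fixed $A$ is good with probability at least $1-\delta$.*

*Proof.* Put $\theta=\varepsilon/20$, $\widehat S=Y^\top Y$ and $D=\widehat S-S$. Let $\Pi_0$ project onto $k$ leading eigenvectors of $S$. Set $z_0=\operatorname{tr}((I-\Pi_0)S)$ and $\lambda=z_0/k$. With probability at least $1-\delta$,

$$-\theta(S+\lambda I)\preceq D\preceq\theta(S+\lambda I),\qquad|\operatorname{tr}((I-\Pi_0)D)|\le\theta z_0. \tag{16}$$

For the first bound, apply (15) with accuracy $\theta/3$ to $B=M_A((S+\lambda I)^+)^{1/2}$, which has $\|B\|_2\le1$ and $\|B\|_F^2\le2k$. For the second, note that $\operatorname{tr}((I-\Pi_0)\widehat S)$ is $z_0$ times a convex combination of $\chi^2_\ell/\ell$ variables. By Jensen's inequality, the chi-squared Chernoff bound $2e^{-\ell\theta^2/8}$ applies to that combination.

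*The tail.* Let $\Pi$ project onto the eigenvectors of $\widehat S$ with eigenvalue greater than $\tau^2$. Put

$$z=\operatorname{tr}((I-\Pi)S),\qquad\hat z=\operatorname{tr}((I-\Pi)\widehat S).$$

By the definition of $\tau$, the rank of $\Pi$ is at most $k$ and $\hat z\le k\tau^2$. In particular $z\ge z_0$. Let $\Pi_1$ project onto the sum of the ranges of $\Pi_0$ and $\Pi$. Then

$$I-\Pi=(I-\Pi_0)-(\Pi_1-\Pi_0)+(\Pi_1-\Pi).$$

The last two brackets are projections of rank at most $k$, dominated by $I-\Pi_0$ and $I-\Pi$ respectively. So (16) gives

$$|\hat z-z|\le\theta z_0+2\theta z_0+\theta(z+z_0)\le5\theta z.$$

Hence $z\le2\hat z$, $|\hat z-z|\le10\theta\hat z$ and $\lambda\le2\tau^2$. If $\tau=0$, then $z=0$. In all cases, therefore, the rows of $M_A$ lie in the range of $H$.

*The norms.* By (16),

$$S+\lambda I\preceq\frac{\widehat S+\lambda I}{1-\theta}\preceq4H^2.$$

Thus $-4\theta H^2\preceq D\preceq4\theta H^2$, which gives the first condition in (14). It also gives $|v^\top Dv|\le4\theta\,v^\top\widehat Sv$ for every $v$ in the range of $\Pi$. On that range $J$ is diagonal in an eigenbasis of $\widehat S$, and on the complement it is a scalar. Combining the two parts,

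$$|\operatorname{tr}(DJ^p)|\le10\theta\operatorname{tr}(\widehat SJ^p)\qquad(p=1,2). \tag{17}$$

The case $p=2$ gives the second condition in (14).

*The alignment.* For $O\in\mathcal B_k$, the definition of $\tau$ gives

$$\operatorname{tr}(O^\top OH)\le\operatorname{tr}(H-\tau I)+\tau k=\operatorname{tr}(\widehat SJ).$$

By Cauchy–Schwarz and (17),

$$\langle M_A,O\rangle^2=\langle M_AJ^{1/2},OH^{1/2}\rangle^2\le\operatorname{tr}(SJ)\operatorname{tr}(\widehat SJ)\le\frac{\operatorname{tr}(SJ)^2}{1-10\theta}.$$

Since $\operatorname{tr}(SJ)=\langle M_A,M_AJ\rangle$, the third condition follows. ∎

### A.5 Theorem 4

**Cost.** Each of $J,\widehat G,E,R_j,K$ is stored as a multiple of the identity plus a factored matrix of rank $O(\ell)$. Before compression, $W$ has rank at most $3\ell$. A step therefore takes a constant number of thin products and decompositions, for $O(n\ell^2)$ operations and $O(n\ell)$ workspace. There are $N\le2m/\ell$ steps, and storing the order takes $N$ more numbers.

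**Perturbing the budget.** Suppose the pairs $(P_j,R_j)$ satisfy (4), and put $T_j=I-d_jR_j$. Let $K_j=T_jK_{j-1}+D_j$ with $K_0=D_0=I$. Unrolling the recursion shows that the matrix with strips $c_jP_jK_{j-1}$ equals

$$\sum_{i\ge0}Z_iD_i. \tag{18}$$

Here $Z_i$ has strip $c_jP_jT_{j-1}\cdots T_{i+1}$ for $j>i$, and zero strips for $j\le i$. Applying (5) from step $i+1$, and using $\|T_j\|_2\le1$ and $c_j^2\le2d_j$, we get

$$\|Z_i\|_2\le1,\qquad\|Z_i\|_F^2\le2\sum_jd_j\|P_j\|_F^2. \tag{19}$$

**Stability.** The choice of $\rho$ enforces (4) on every run. Compression contributes $\|D_j\|_2\le\delta_j$. By the check in step 6, the perturbations that affect a written strip have total norm at most $\varepsilon$. So (18), restricted to the executed steps, has norm at most $1+\varepsilon$. Step 3 divides by that number. The same check gives $\|K_{j-1}\|_2\le1+\varepsilon\le2$ at every executed step.

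**A reference run.** Apply Lemma 7 with $\delta=\varepsilon/m^2$. Define proposals by $P^A=M_AJ/\sqrt{1+\varepsilon}$ for good $A$, and $P^A=0$ otherwise. By (14), $\|P^A\|_2\le1$ and $\|P^A\|_F^2\le2k$.

Run the exact rule (3) with these proposals, the schedule (8) and the same order. Mark its matrices with $\circ$. Conditional on the Gaussian blocks, (6) applies. The blocks are independent of the order, so (7), (14) and Appendix A.2 give

$$\mathbb E\langle M,O^\circ\rangle\ge\frac{(1-\delta)(1-\varepsilon)}{2\sqrt{1+\varepsilon}}\,\Phi_k(M). \tag{20}$$

Put $\|B\|_{[k]}=\max(\|B\|_2,\|B\|_F/\sqrt k)$, so that $|\langle M,B\rangle|\le\Phi_k(M)\|B\|_{[k]}$. It remains to show that $\mathbb E\|O-O^\circ\|_{[k]}=O(\varepsilon)$.

**The total load.** Define

$$\Lambda=\sum_j\lambda_j,\qquad\lambda_j=d_j\Big(\frac1j+\frac{\|P_j^\circ\|_F^2}k\Big).$$

The schedule satisfies $\sum_jd_j/j\le2\sum_jj/N^2\le2$. Condition on the Gaussian blocks. Then $\lambda_j\le3$, $\lambda_j$ is determined by $\mathcal F_{j-1}$, and $\mathbb E[\lambda_j\mid\mathcal F_j]\le3d_j/j$. Hence $\mathbb E\Lambda\le6$ and $\mathbb E[\sum_{i<j}\lambda_i\mid\mathcal F_{j-1}]\le6$. It follows that

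$$\mathbb E\Lambda^2=\sum_j\mathbb E\Big[\lambda_j\Big(\lambda_j+2\sum_{i<j}\lambda_i\Big)\Big]\le15\,\mathbb E\Lambda\le90. \tag{21}$$

**Comparing the runs.** Suppose first that all the sets $A_j$ are good. At every executed step, $Q^\top Q\preceq G\preceq\widehat G+\varepsilon I$, so $\rho=1+\varepsilon$ and $P_j=P_j^\circ$. Moreover,

$$\|R_j-R_j^\circ\|_2=\frac{\|G-\widehat G-\varepsilon I\|_2}{j(1+\varepsilon)}\le\frac{2\varepsilon}j.$$

By (19), every $Z_i$ of either run has $\|Z_i\|_{[k]}\le\max(1,\sqrt{2\Lambda})\le1+\Lambda$. There are two cases.

*The algorithm does not halt.* Write its recursion as $K_j=(I-d_jR_j^\circ)K_{j-1}+D_j'$. Then

$$\sum_{j\ge1}\|D_j'\|_2\le\sum_j\Big(\delta_j+\frac{4\varepsilon d_j}j\Big)\le9\varepsilon.$$

Formula (18) for the reference pairs gives $(1+\varepsilon)O=O^\circ+\sum_{i\ge1}Z_i^\circ D_i'$. Therefore $\|O-O^\circ\|_{[k]}\le10\varepsilon(1+\Lambda)$.

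*The algorithm halts.* Step 4 increases $\|W\|_*$ by at most $2d_j(k/j+\|P_j\|_F^2)=2k\lambda_j$. Step 5 decreases it by at least $\ell\delta_j$. Thus

$$\ell\varepsilon<\ell\sum_j\delta_j\le2k\Lambda.$$

Since $\ell\ge k/\varepsilon^2$, this forces $2\varepsilon\Lambda>1$. By (18), both outputs have $[k]$-norm at most $1+\Lambda$. Hence

$$\|O-O^\circ\|_{[k]}\le2(1+\Lambda)\le4\varepsilon\Lambda(1+\Lambda).$$

Finally, some $A_j$ fails to be good with probability at most $N\delta\le\varepsilon/m$. On that event, stability of both runs gives $\|O-O^\circ\|_{[k]}\le2\sqrt m$. Adding the three contributions and using (21) yields $\mathbb E\|O-O^\circ\|_{[k]}=O(\varepsilon)$. Together with (20), this proves the theorem. ∎

### A.6 Corollary 5

Put $e=\mu L\eta/(1-\mu)+\zeta$. By stability, consecutive true gradients differ by at most $L\eta$ in nuclear norm. The errors $e_t=\|m_t-\nabla f(x_t)\|_*$ therefore satisfy

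$$e_0\le\zeta,\qquad e_{t+1}\le\mu(e_t+L\eta)+(1-\mu)\zeta.$$

So $e_t\le e$ on every run, as in [9].

Let $\mathbb E_t$ condition on everything before the coins of step $t$. Theorem 4 and (2) give

$$\mathbb E_t\langle\nabla f(x_t),O^{(t)}\rangle\ge\alpha\|m_t\|_*-e\ge\alpha\|\nabla f(x_t)\|_*-(1+\alpha)e.$$

Smoothness and stability give

$$f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),O^{(t)}\rangle+\frac{L\eta^2}2.$$

Take expectations, sum over $t<T$, and divide by $\alpha\eta T$. ∎
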